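# One-Bit Downlinks under Mobile Byzantine Attacks: Tight Error Floors for Distributed Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In sign-based federated learning, the server broadcasts one bit per coordinate and each client applies it to its own copy of the model. The $\beta$-StoSign method of Xiang and Su pairs this design with a mobile adversary, which may corrupt a new set of $\tau$ out of $M$ clients in every round. We ask how a released client gets the model back, and what this costs.

The cost is a larger error floor, which we determine over all algorithms for horizons up to exponential in the dimension $d$. With gradient entries bounded by $B$, smoothness $L$ and initial gap $\Delta\ge dB^2/L$, the optimal $\ell_1$ gradient norm is
$$\Theta\Big(dB\min\Big\{1,\ \alpha\log\frac{2L\Delta}{\alpha dB^2}\Big\}\Big).$$
Here $\alpha=\tau/M$ for a static adversary. For an adaptive adversary, $\alpha=\tau/(pM)$, where $p$ is the participation probability, provided $\tau$ is at least logarithmic in the horizon. The logarithm is absent if model copies are protected. A floor remains even for identical clients with exact gradients and full participation, where it equals $2^{-M/(2\tau)}\sqrt{dL\Delta}$ up to a factor polynomial in $M/\tau$.

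## 1 Introduction

In federated learning, a parameter server (PS) trains a model over slow links, with clients that may be offline or compromised. Sign-based methods address several of these difficulties together. In signSGD with majority vote [BZAA19], both links carry one bit per coordinate, and the vote limits the influence of faulty clients. Randomizing the signs extends the method to heterogeneous data [JHH+20].

Xiang and Su [XS22] combine such signs with privacy, partial participation and *mobile* Byzantine faults. In their bound for $\beta$-StoSign with $\beta=O(B)$, faults contribute order $dB\tau/(pM)$ against an adaptive adversary. Against a static adversary with $\tau$ not too small, they contribute order $dB\tau/M$. The bound allows every client to be corrupted at some time.

Two features of this design interact. A one-bit downlink carries increments, so clients must remember the model. A mobile adversary, in the usual sense [OY91, Gar94], can leave a client's memory in any state. If it shifts a client's copy once, later increments preserve the shift forever. The analysis in [XS22] evaluates every non-faulty gradient at the common iterate, and so treats the copies as protected. This leads to our question.

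> If released clients must relearn the model through the compressed downlink, what accuracy can any algorithm reach?

To our knowledge, this question has not been studied. Recent analyses of sign methods improve rates, address voting bias and quantify robustness [JYY+25, JLZ26, PDE26]. Known Byzantine floors concern a fixed faulty set and vanish for identical clients [KHJ22, AFG+23]. For a fixed faulty set, [RGF+24] obtain a floor that does not depend on the downlink compressor. Changing faulty sets are treated in [DYL24], without downlink compression. The downlink lower bounds of [GTR24, Tyu25] limit the speed of certain classes of compressed methods, rather than their final accuracy. Closest in motivation is DoCoFL [DVBL23], which lets newly arriving honest clients download the model ahead of time.

**Contributions.** We allow $b$ downlink bits per coordinate, where $b=1$ is the budget of [XS22].

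- For heterogeneous clients, we determine the optimal floor up to absolute constants (Corollary 4). *Compressing the downlink multiplies the Byzantine floor by the compression ratio.* The lower bound allows individual downlink messages, unlimited local computation and very long uploads. Our method Resync-StoSign attains it with broadcasts and one-bit uploads.
- At polynomial horizons, a static adversary already forces the adaptive floor (Theorem 3(c)). Thus the factor $1/p$ that separates the two bounds in [XS22] disappears.
- For identical clients, we find the floor with the exact constant in its exponent (Theorems 5 and 6). A fixed faulty minority causes no floor in this setting.

Appendix A compares our results with [XS22], and Appendix B contains all proofs. The paper is theoretical and reports no experiments.

## 2 Problem Setup

A PS and $M\ge2$ clients seek a stationary point of
$$F(w)=\frac1M\sum_{m=1}^MF_m(w),\qquad w\in\mathbb R^d.$$
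Client $m$ has access to $F_m$, and the PS holds no data. After $T$ rounds the PS outputs $\hat w$. As in [XS22], the error is $\|\nabla F(\hat w)\|_1$.

1) *Client unavailability.* In each round, each client is active independently with probability $p\in(0,1]$. The PS knows the active set $\mathcal S(t)$. An inactive client may compute but does not communicate.

2) *Communication.* The PS sends each active client a string of $bd$ bits, where $b\ge1$ is an integer. Different clients may receive different strings. Each active client replies with $U$ bits. Clients do not communicate with one another.

3) *Mobile Byzantine attacks.* In round $t$ the adversary controls a set $\mathcal B(t)$ of at most $\tau$ clients, where $1\le\tau\le pM$. It chooses their replies **and the contents of their writable memory at the end of the round**. A client's program, data, identity, round counter and any shared random string are read-only. A *static* adversary fixes all sets $\mathcal B(t)$ before the run. An *adaptive* adversary may choose $\mathcal B(t)$ from $\mathcal S(t)$ and the past. Neither foresees future randomness.

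## 3 Algorithms

Both methods start at $w_0=0$ and take $N\ge2$ steps $w_{s+1}=w_s-\eta u_s$ with $u_s\in\{\pm1\}^d$. They output a uniformly random point among $w_0,\dots,w_{N-1}$. We set $\operatorname{sign}(0)=1$.

For $s<N$, each coordinate of $w_s/\eta$ lies in $\{-s,-s+2,\dots,s\}$, a set of at most $N$ values. Hence $w_s$ is described by
$$\Lambda=\lceil b^{-1}\log_2N\rceil$$
strings of $bd$ bits. We view these strings as the coefficients of a polynomial $P_s$ of degree less than $\Lambda$ over $\mathbb F_{2^{bd}}$.

**Resync-StoSign.** The uplink uses the compressor of [XS22], and so keeps its per-vote privacy guarantee. Given $\beta\ge0$ and a stochastic gradient $g\in[-B,B]^d$, a *vote* has independent entries in $\{\pm1\}$ with means $g_i/(B+\beta)$. The downlink uses a Reed–Solomon code with distinct field elements $a_1,\dots,a_K$, where $\Lambda\le K\le2^{bd}$.

> **Algorithm 1 (Resync-StoSign).** For $s=0,\dots,N-1$:
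>
> 1. The PS sets $Y_s=0$ and runs $R$ slots of $K$ rounds each. In each slot:
>    - Every client first clears its memory.
>    - In the $j$-th round, the PS broadcasts $P_s(a_j)$.
>    - A client that is active for the $\Lambda$-th time in the slot interpolates $P_s$ and returns a fresh vote at $w_s$.
>    - The PS adds that reply, read as a sign vector, to $Y_s$. It identifies these replies from its own activity record and ignores all others.
> 2. The PS sets $w_{s+1}=w_s-\eta\operatorname{sign}(Y_s)$.

**Remark 1 (pipelining).** When $p=1$, two rounds per step suffice, by the anchor-and-correction idea of [DVBL23]. In the first round of step $s$, the PS broadcasts $u_{s-1}$ (anything if $s=0$), the clients vote at $w_s$, and $u_s$ is the majority. In the second round, the PS broadcasts coefficient number $s\bmod\Lambda$ of $P_{\Lambda\lfloor s/\Lambda\rfloor}$. Clients store only the last $4\Lambda$ broadcasts and rebuild $w_s$ from them.

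**Checked-Sign.** Suppose the clients are identical and $p=b=1$. A few correct clients now suffice, if the PS can discard those with damaged copies. It does so with a polynomial fingerprint.

> **Algorithm 2 (Checked-Sign).** For $s=0,\dots,N-1$:
>
> 1. Over $\Lambda$ rounds, the PS broadcasts the coefficients of $P_s$, and the clients store them.
> 2. The PS broadcasts a fresh uniform $a\in\mathbb F_{2^d}$. Each client returns the value of its stored polynomial at $a$.
> 3. Each client returns the sign of the gradient at its stored point.
> 4. The PS takes $u_s$ to be the coordinate-wise majority among clients that returned $P_s(a)$.

## 4 Main Results

**Assumption 1 (Initial gap).** $F(0)-\inf F\le\Delta$.

**Assumption 2 (Smoothness).** Each $\nabla F_m$ is $L$-Lipschitz in $\ell_2$.

**Assumption 3 (Bounded gradients).** Stochastic gradients are independent, unbiased and lie in $[-B,B]^d$.

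Assumption 3 is used only in Section 4.1. All hard instances have exact gradients. Throughout, $\eta=\sqrt{2\Delta/(dLN)}$, and $c$ denotes a positive absolute constant.

### 4.1 Resync-StoSign and heterogeneous clients

**Theorem 1.** Suppose Assumptions 1–3 hold, and let $\pi=\Pr[\mathrm{Bin}(K,p)\ge\Lambda]$. After $T=NRK$ rounds, Algorithm 1 satisfies
$$\mathbb E\|\nabla F(\hat w)\|_1\le\sqrt{\frac{2dL\Delta}{N}}+2d(B+\beta)\Big(\frac1{\sqrt{\pi MR}}+2\Upsilon\Big).$$
Here $\Upsilon=\tau K/M$ for a static adversary and $\Upsilon=\tau K/(\pi M)$ for an adaptive one.

**Proposition 2.** Under the same assumptions with $p=1$, the pipelined method uses $T=2N$ rounds. Against either adversary,
$$\mathbb E\|\nabla F(\hat w)\|_1\le2\sqrt{\frac{dL\Delta}{T}}+2d(B+\beta)\Big(\frac1{\sqrt M}+\frac{8\tau\Lambda}{M}\Big).$$

Thus the rate $T^{-1/2}+M^{-1/2}$ of [XS22] survives at full participation, but the Byzantine term gains a factor $\Lambda$. The next theorem shows that such a factor is unavoidable. Define
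$$\kappa=\frac{L\Delta}{dB^2},\qquad \ell(\alpha)=1+\frac1b\log_2\frac\kappa\alpha .$$

**Theorem 3.** Let $\kappa\ge1$ and $MTU\le2^{d-3}$. Consider any randomized algorithm, even one in which each client knows its entire function $F_m$. There are an instance satisfying Assumptions 1–3 and an adversary such that
$$\mathbb E\|\nabla F(\hat w)\|_1\ge c\,dB\min\{1,\alpha\ell(\alpha)\}$$
in each of the following cases.

- **(a)** The adversary is static and $\alpha=\tau/M$.
- **(b)** The adversary is adaptive, $\alpha=\tau/(pM)$, and $\tau\ge6\ln(2T)$.
- **(c)** The adversary is static, $\alpha=\tau/(pM)$, and $2MT\le(\kappa/\alpha)^A$ for some $A\ge1$. In this case $c$ is replaced by $c\,8^{-Ab}$.

Let $\mathcal E_T$ be the smallest worst-case expected error that a $T$-round algorithm can achieve under Assumptions 1–3.

**Corollary 4.** Let $\kappa\ge1$ and $U\ge d$. In cases (a) and (b),
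$$\mathcal E_T=\Theta\big(dB\min\{1,\alpha\ell(\alpha)\}\big)\qquad\text{for}\quad T_0\le T\le\frac{2^{d-3}}{MU}.$$
With $\ell=\ell(\alpha)$, the thresholds in the two cases are, respectively,
$$T_0=O\Big(\frac{\kappa\ell}{\alpha^2}\Big(1+\frac{p^{-3\ell}}{M\alpha^2}\Big)\Big),\qquad T_0=O\Big(\frac{\kappa\ell}{p\alpha^2}\Big(1+\frac1{M\alpha^2}\Big)\Big).$$

**Remark 2.**

(1) At the relevant precision, the model takes $\Theta(\log(2\kappa/\alpha))$ bits per coordinate. So $\ell$ is, up to constants, the downlink compression ratio. One corruption disables a client for about $\ell$ of its active rounds, and no protocol can avoid this loss.

(2) For $\kappa=p=b=1$ and $\tau=\sqrt M$, the floor is $\Theta(dB\log M/\sqrt M)$, compared with $O(dB/\sqrt M)$ for protected copies. Once $\log_2\kappa\ge b/\alpha$, no algorithm beats the trivial bound $dB$ by more than a constant factor.

(3) In the attack, faulty clients only send a fixed string and lose their memory. The bounds therefore also apply to reboots on the same schedule, even if the PS knows that schedule. Case (a) remains true if inactive clients overhear the broadcasts.

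(4) To remove $1/p$ from the static floor, Algorithm 1 waits for clients that are active $\Lambda$ times in a row. Case (c) shows that a long wait is necessary: for fixed $b$, the factor $1/p$ stays whenever $M$ and $T$ are polynomial in $\kappa/\alpha$. We do not claim that the thresholds $T_0$ are optimal.

### 4.2 Checked-Sign and identical clients

Now let $F_m=F$ for all $m$, and let $p=b=1$. A client accesses $F$ through one exact value-and-gradient query per round. The adversary can visit every client in
$$H=\lceil M/\tau\rceil$$
rounds. We assume $H\ge6$.

**Theorem 5.** Suppose Assumptions 1 and 2 hold. With $N=2^{H-5}$, Algorithm 2 uses $T=(H-3)N$ rounds. Against either adversary, with probability at least $1-MT2^{-d}$,
$$\frac1N\sum_{s<N}\|\nabla F(w_s)\|_1\le8\cdot2^{-H/2}\sqrt{dL\Delta}.$$

**Theorem 6.** Let $d\ge2H^3$ and $MT\le2^{d-1}$, and allow unlimited uploads. For every randomized algorithm, there are a static adversary and an $F$ satisfying Assumptions 1 and 2 such that, with probability at least $1/4$,
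$$\|\nabla F(\hat w)\|_1\ge c\,H^{-7/2}\,2^{-H/2}\sqrt{dL\Delta}.$$

**Remark 3.**

(1) In high dimension and for small $\epsilon$, accuracy $\epsilon$ is attainable up to a critical fault fraction
$$\frac\tau M=\frac{1+o(1)}{\log_2(dL\Delta/\epsilon^2)}.$$
With a fixed faulty set, majority vote tolerates every fraction below $1/2$ at every accuracy.

(2) Xiang and Su note that the norm-tracking vote in Ada-StoSign, their method for unbounded gradients, is vulnerable to Byzantine clients. Theorem 6 identifies a second obstacle, which no repair of that vote removes. A one-bit downlink leaves a residual proportional to $\sqrt{L\Delta}$ even without heterogeneity.

## Appendix A. Comparisons with [XS22]

The table takes $\beta=0$ and omits the cap $dB$.

| | $\beta$-StoSign [XS22] | This paper |
|---|---|---|
| Copy at a released client | Treated as correct | Arbitrary |
| Gradient noise | May be unbounded | Bounded; absent in lower bounds |
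| Static residual | $O(dB\tau/M)$, for $\tau$ not too small | $\Theta(dB\ell\tau/M)$ |
| Adaptive residual | $O(dB\tau/(pM))$ | $\Theta(dB\ell\tau/(pM))$ |
| Lower bounds | None | All algorithms, within the stated horizons |

Our results do not contradict the bounds of [XS22] for correct copies. They show that no protocol can maintain such copies within the same communication budget.

## Appendix B. Proofs

### B.1 Algorithms 1 and 2

For any vectors $g$ and $v$, we have $\langle g,\operatorname{sign}v\rangle\ge\|g\|_1-2\|v-g\|_1$, because a coordinate with the wrong sign satisfies $|g_i|\le|v_i-g_i|$. If $u_s=\operatorname{sign}v_s$, smoothness gives
$$F(w_{s+1})\le F(w_s)-\eta\|\nabla F(w_s)\|_1+2\eta\|v_s-\nabla F(w_s)\|_1+Ld\eta^2/2.$$
Summing over $s$ and inserting the value of $\eta$ yields
$$\frac1N\sum_{s<N}\|\nabla F(w_s)\|_1\le\sqrt{\frac{2dL\Delta}N}+\frac2N\sum_{s<N}\|v_s-\nabla F(w_s)\|_1.\tag{1}$$

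**Proof of Theorem 1.** Condition on the history before step $s$, and also on the fault schedule if it is static. Let $I_{mr}$ indicate that client $m$ is active at least $\Lambda$ times in slot $r$. Let $\hat g_{mr}$ be the vote it would produce at $w_s$ from its fresh randomness for that slot. These variables are independent, and $\mathbb EI_{mr}=\pi$. Hence $Y^*=\sum_{m,r}I_{mr}\hat g_{mr}$ satisfies
$$\mathbb EY^*=\frac{\pi MR}{B+\beta}\nabla F(w_s),\qquad \operatorname{Var}(Y_i^*)\le\pi MR.$$

Memory is cleared at the start of each slot. So the $(m,r)$ terms of $Y_s$ and $Y^*$ can differ only if $I_{mr}=1$ and client $m$ is Byzantine during slot $r$. There are at most $\tau KR$ such pairs. For a static adversary, their expected number is at most $\pi\tau KR$. Each pair changes a coordinate by at most 2.

Therefore $v_s=(B+\beta)Y_s/(\pi MR)$ satisfies
$$\mathbb E\|v_s-\nabla F(w_s)\|_1\le d(B+\beta)\big((\pi MR)^{-1/2}+2\Upsilon\big).$$
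Now apply (1). ∎

**Proof of Proposition 2.** Step $s$ occupies rounds $2s+1$ and $2s+2$. If $s<\Lambda$, all increments since $w_0=0$ are among the last $4\Lambda$ broadcasts.

Otherwise put $s_0=\Lambda(\lfloor s/\Lambda\rfloor-1)$. All coefficients of $P_{s_0}$, and the increments $u_{s_0},\dots,u_{s-1}$, are sent in rounds $2s_0+2,\dots,2s+1$. These are $2(s-s_0)<4\Lambda$ rounds.

Thus a client that was not Byzantine in the last $4\Lambda$ rounds votes at $w_s$, and at most $4\Lambda\tau$ votes differ from the ideal ones. The previous calculation applies with $\pi=R=1$ and $\Upsilon=4\Lambda\tau/M$. ∎

**Proof of Theorem 5.** Here $\Lambda=H-5$, so a step has $H-3$ rounds. The polynomials stored after its first $\Lambda$ rounds are fixed before $a$ is drawn. An incorrect one agrees with $P_s$ at $a$ with probability at most $\Lambda2^{-d}$. By a union bound, with probability at least $1-MT2^{-d}$ this never happens.

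On that event, every counted vote is correct unless its sender was Byzantine in the last two rounds of the step. So at most $2\tau$ counted votes are wrong. At least $M-\tau(H-3)>2\tau$ clients are untouched throughout the step. Their votes are counted and correct. Hence $u_s=\operatorname{sign}\nabla F(w_s)$, and (1) applies with $v_s=\nabla F(w_s)$. ∎

### B.2 A hard function

Both lower bounds combine two functions. A long slope $\Phi$ fixes the region in which stationary points can lie. A small perturbation $G$, visible only in that region, determines where they are.

Fix integers $h,J\ge1$ and $\delta\in(0,1/4]$, and put $D=hJ$. Split $x\in\mathbb R^D$ into blocks $x^1,\dots,x^J\in\mathbb R^h$, and define
$$\phi(y)=\max_{\|u\|_1\le1}\Big\{\langle u,y\rangle-\tfrac12\|u\|_2^2\Big\},\qquad \Phi(x)=\sum_{j=1}^J\phi(x^j).$$
The maximizer is the Euclidean projection of $y$ onto the unit $\ell_1$ ball, and it equals $\nabla\phi(y)$. Hence $\nabla\Phi$ is 1-Lipschitz, and
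$$0\le\phi(y)\le\|y\|_\infty,\qquad\|\nabla\phi(y)\|_1=\min\{1,\|y\|_1\}.\tag{2}$$
The projection has entries $\operatorname{sign}(y_i)(|y_i|-\mu)_+$ for some $\mu\ge0$. Since these have magnitude at most 1, we have $\mu\ge\|y\|_\infty-1$. Thus
$$\operatorname{supp}\nabla\phi(y)\subseteq\{i:|y_i|>\|y\|_\infty-1\}.\tag{3}$$

Call $x$ *small* if fewer than $\delta D$ of its coordinates satisfy $|x_i|\ge1$.

**Lemma 7.** There are an absolute constant $c_0\in(0,1/18]$ and a $C^2$ function $G:\mathbb R^D\to\mathbb R$ with the following properties.

1. Everywhere, $|G|\le J$, $\|\nabla^2G\|_{\rm op}\le1$ and $\|\nabla G\|_\infty\le\delta/(6h)$. In particular, $\|\nabla G\|_1\le\delta J/6$.
2. $G$, $\nabla G$ and $\nabla^2G$ vanish at every point that is not small.
3. At every $x$, either $\|\nabla\Phi(x)\|_1\ge\delta J/3$ or $\|\nabla G(x)\|_1\ge c_0\delta^2J$.

**Proof.** Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1/2]$ and 0 on $[1,\infty)$. Put
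$$Q(x)=\frac1D\sum_i\big(1-\chi(x_i^2)\big),\qquad\psi(x)=\chi(Q(x)/\delta),\qquad G_0(x)=\psi(x)\sum_i\sin x_i.$$
Both $\|\nabla Q\|_\infty$ and $\|\nabla^2Q\|_{\rm op}$ are $O(1/D)$. Therefore
$$\|\nabla\psi\|_\infty=O\Big(\frac1{\delta D}\Big),\qquad\|\nabla\psi\|_2=O\Big(\frac1{\delta\sqrt D}\Big),\qquad\|\nabla^2\psi\|_{\rm op}=O\Big(\frac1{\delta^2D}\Big).$$
The sum of sines has magnitude at most $D$, gradient entries in $[-1,1]$, and Hessian norm at most 1. By the product rule, $\|\nabla G_0\|_\infty\le C_0/\delta$ and $\|\nabla^2G_0\|_{\rm op}\le C_0/\delta^2$ for an absolute constant $C_0\ge1$.

Set $G=\delta^2G_0/(6C_0h)$. This gives property 1. A point that is not small has $Q\ge\delta$, which gives property 2.

For property 3, first suppose $Q(x)>\delta/2$. Then more than $\delta D/2$ coordinates exceed $1/\sqrt2$ in magnitude, and they meet more than $\delta J/2$ blocks. By (2),
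$$\|\nabla\Phi(x)\|_1\ge\delta J/(2\sqrt2)\ge\delta J/3.$$

If instead $Q(x)\le\delta/2$, then $\nabla G_0(x)=(\cos x_i)_i$, and at least $7D/8$ coordinates have $|x_i|<1$. So $\|\nabla G_0(x)\|_1\ge\frac78D\cos1\ge D/3$. Take $c_0=1/(18C_0)$. ∎

### B.3 Heterogeneous clients

From now on, a Byzantine client sends the zero string and is left with blank memory. A *life* of a client is a maximal interval of rounds in which it is not Byzantine. A run is *$(V,k)$-erasing* if every client in $V$ receives at most $k$ strings in each of its lives.

The next lemma reduces optimization to an indexing problem. Its information step is the standard one from asymmetric communication and random access codes [MNSW98, ANTV02].

**Lemma 8.** Let $\rho=|V|/M\in(0,1/2]$, and let $k\ge0$ be an integer with $4^{bk}\rho\le\kappa$. Assume $MTU\le2^{d-3}$. Suppose the fault schedule depends only on client activity and the adversary's coins, and that the run is $(V,k)$-erasing with probability at least $1/2$. Then every algorithm has an instance satisfying Assumptions 1–3 on which
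$$\mathbb E\|\nabla F(\hat w)\|_1\ge c_0\rho dB/512.$$

**Proof.** *The instance.* Use Lemma 7 with $h=1$, $J=d$ and $\delta=1/4$. Put $n=4^{bk+2}$. Let $Z$ be a maximal subset of $\{2,4,\dots,2n\}^d$ with pairwise Hamming distances at least $d/2$. A Hamming ball of radius less than $d/2$ has at most $2^dn^{d/2}$ points, so
$$|Z|\ge n^{d/2}2^{-d}=2^{(bk+1)d}.$$

Suppose $x-y$ and $x-y'$ are both small, with $y,y'\in Z$. Outside fewer than $d/2$ coordinates we have $|y_i-y_i'|<2$, and hence $y_i=y_i'$. Thus $y=y'$. Consequently, for $\theta\in\{\pm1\}^Z$, at most one term of
$$\Psi_\theta(x)=\sum_{y\in Z}\theta_yG(x-y)$$
contributes at any point. So $\Psi_\theta$ obeys the bounds in Lemma 7(1).

Draw $z\in Z$ and $\theta$ uniformly and independently. With $\gamma=\rho B/8$ and $x=\rho Lw/\gamma$, set
$$F_m(w)=\frac{\gamma^2}{\rho L}\cdot\begin{cases}\Psi_\theta(x)/\rho,&m\in V,\\ \Phi(x-z)/(1-\rho),&m\notin V.\end{cases}$$
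Each $\nabla F_m$ is $L$-Lipschitz and has entries bounded by $B$. Writing $f=\Phi(\cdot-z)+\Psi_\theta$, we have $\nabla F(w)=\gamma\nabla f(x)$. Moreover, $f(0)-\inf f\le2nd+2d\le4nd$, so
$$F(0)-\inf F\le\frac{4nd\gamma^2}{\rho L}=\frac{4^{bk}\rho dB^2}{L}\le\Delta.$$

*What the PS can learn.* Fix the activity pattern, the fault schedule and all coins of the algorithm, such that the run is $(V,k)$-erasing. These are independent of $(z,\theta)$.

The reply of a non-Byzantine client $m\in V$ in round $t$ is a function of $\theta$ and the at most $k$ strings received in its current life. List this reply for every $m\in V$, every $t$ and every possible sequence of those strings. The resulting table $W$ depends only on $\theta$. Its length in bits is at most
$$MTU\,2^{bkd}\le|Z|/8.$$
The other clients' functions depend only on $z$. Hence $(z,W)$ determines every message, and therefore the rescaled output $\hat x$.

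The bits $\theta_y$ are independent, so
$$\sum_{y\in Z}I(\theta_y;W)\le I(\theta;W)\le|Z|/8.$$
Let $\lambda=\min_{\sigma=\pm1}\Pr[\theta_z=\sigma\mid z,W]$, and let $\mathcal H$ be the binary entropy function. Since $z$ is independent of $(\theta,W)$, the last display gives $\mathbb E\mathcal H(\lambda)\ge7/8$. By concavity, $\mathcal H(\mathbb E\lambda)\ge7/8>\mathcal H(1/4)$. Thus $\mathbb E\lambda\ge1/4$.

*The error.* Condition on $(z,W)$ and apply Lemma 7(3) at $\hat x-z$. In the first alternative, $\|\nabla f(\hat x)\|_1\ge\delta d/3-\delta d/6$ for every $\theta$. In the second, $\hat x-z$ is small, so
$$\nabla f(\hat x)=\nabla\Phi(\hat x-z)+\theta_z\nabla G(\hat x-z).$$
By the triangle inequality, the $\ell_1$ norms for the two values of $\theta_z$ sum to at least $2c_0\delta^2d$. In both alternatives,
$$\mathbb E\big[\|\nabla f(\hat x)\|_1\mid z,W\big]\ge2\lambda c_0\delta^2d.$$
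Averaging over $(z,W)$ gives at least $c_0d/32$. Multiplying by $\gamma$ and by the probability of an erasing run gives at least $c_0\rho dB/512$. Some fixed $(z,\theta)$ has expected error at least this large. ∎

**Proof of Theorem 3.** Put $k=\lfloor\frac1{3b}\log_2(\kappa/\alpha)\rfloor$, so that $k+1\ge\ell(\alpha)/4$. In each case we choose $\zeta\le1$ and a positive integer $v$ with
$$\zeta\alpha M(k+1)\le v\le\alpha M(k+1).$$
We then take any set $V$ of size $\min\{v,\lfloor M/2\rfloor\}$. Since $k+1\le2^{bk}$,
$$4^{bk}\rho\le8^{bk}\alpha\le\kappa,\qquad\rho\ge\tfrac\zeta4\min\{1,\alpha\ell(\alpha)\}.$$
By Lemma 8, it remains to make the run $(V,k)$-erasing with probability at least $1/2$.

(a) Take $v=\tau(k+1)$ and $\zeta=1$. Split $V$ into $k+1$ groups of size at most $\tau$, and corrupt them cyclically. Every life of a client in $V$ has at most $k$ rounds.

(b) Take $v=\lfloor\tau(k+1)/(2p)\rfloor$. Since $\tau>2$, we may take $\zeta=1/4$. Give each client in $V$ an independent uniform residue modulo $k+1$. Call the client *due* in round $t$ if it is active and its number of active rounds so far has that residue.

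In a fixed round, clients are due independently with probability $p/(k+1)$. Their number $X$ has mean at most $\tau/2$, so
$$\Pr[X\ge\tau]\le2^{-\tau}\,\mathbb E2^X\le2^{-\tau}e^{\tau/2}\le e^{-\tau/6}\le\frac1{2T}.$$
The adversary corrupts all due clients if there are at most $\tau$, and otherwise does nothing. With probability at least $1/2$, it corrupts every due client in every round. Among any $k+1$ consecutive activations of a client, one is due. So the run is then erasing.

(c) Put $\xi=(k+1)/(ep\,8^{Ab})$ and $\nu=\max\{1,\lfloor\xi\rfloor\}$. Then $\xi/2\le\nu\le(k+1)/p$. Take $v=\tau\nu$ and $\zeta=8^{-Ab}/6$. Split $V$ into $\nu$ groups of size at most $\tau$, and corrupt them cyclically.

A life of a client in $V$ has at most $\nu-1\le\xi$ rounds. The probability that it contains more than $k$ active rounds is at most
$$\binom{\nu-1}{k+1}p^{k+1}\le\Big(\frac{e\xi p}{k+1}\Big)^{k+1}=8^{-Ab(k+1)}\le\Big(\frac\alpha\kappa\Big)^A\le\frac1{2MT}.$$
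There are at most $MT$ lives, and a union bound completes the proof. ∎

**Proof of Corollary 4.** Theorem 3 gives the lower bound. For the upper bound, run Algorithm 1 with
$$\beta=0,\qquad N=\lceil2\kappa/\alpha^2\rceil,\qquad R=\lceil1/(\pi M\alpha^2)\rceil.$$
Since $N\le4(\kappa/\alpha)^2$, we have $\Lambda\le3\ell$.

In the static case take $K=\Lambda$. Then $\pi=p^\Lambda$ and $\Upsilon=\alpha\Lambda$.

In the adaptive case take $K=\lceil\Lambda/p\rceil$. Every median of $\mathrm{Bin}(K,p)$ is at least $\lfloor Kp\rfloor$ [KB80]. Hence $\pi\ge1/2$ and $\Upsilon\le4\alpha\Lambda$.

In both cases, Theorem 1 bounds the error by $dB(3\alpha+16\alpha\Lambda)\le51\,dB\alpha\ell$. The error is also always at most $dB$. Finally, $T_0=NRK$ has the stated order, and $K\le T\le2^{bd}$ ensures that the field is large enough. ∎

### B.4 Identical clients

Every client can now query the slope, and exact answers might reveal its centre $z$ without help from the PS. Property (3) limits this leakage. The proof is an encoding argument in the style of [GT00].

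Consider a deterministic procedure that adaptively queries the value and gradient of $\Phi(\cdot-z)$. Say that it *finds* $z$ if $x-z$ is small for one of its queries $x$.

**Lemma 9.** A procedure making at most $H$ queries finds at most
$$(hn)^{HJ}\,(2H+1)^D\cdot H\,2^Dn^{\delta D}$$
points $z\in\{2,4,\dots,2n\}^D$.

**Proof.** For a query $x$ and a block $j$, write $y=(x-z)^j$. Call a coordinate $i$ of this block *exposed* by the query if $|y_i|>\|y\|_\infty-1$. Encode a found point $z$ by three records.

1. For each query and block, record an index $i$ attaining $\|y\|_\infty$, together with $z_i$. There are at most $(hn)^{HJ}$ possibilities.
2. For each coordinate, record the first query that exposes it and the sign of $y_i$ at that query, or record "never". There are at most $(2H+1)^D$ possibilities.
3. Record the number of a query $x$ for which $x-z$ is small, the set $\{i:|x_i-z_i|\ge1\}$, and the entries of $z$ on that set. There are at most $H2^Dn^{\delta D}$ possibilities.

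We decode by simulating the procedure. Suppose the current query is known. Record 1 gives $\|y\|_\infty$ in each block. For a newly exposed coordinate, record 2 then confines $z_i$ to an interval of length 1. This determines $z_i$, because the grid has spacing 2.

The decoder therefore knows $z_i$ for every coordinate exposed so far. By (3), restricting the maximization in $\phi$ to those coordinates changes neither its value nor its maximizer. So the decoder can compute the oracle's answer and the next query.

Once all queries are known, record 3 determines $z$. Indeed, outside the recorded set, the condition $|x_i-z_i|<1$ leaves at most one grid value. The encoding is therefore injective. ∎

**Proof of Theorem 6.** *The instance.* Choose
$$h=H^2,\qquad J=\lfloor d/h\rfloor,\qquad\delta=\frac1{4H},\qquad n=H2^{H+12}.$$
Since $d\ge2H^3$, we have $D=hJ\ge d/2$ and $d\le(1+1/H)D$. Our functions depend only on the first $D$ coordinates.

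Draw $z\in\{2,4,\dots,2n\}^D$ and $\theta\in\{\pm1\}$ uniformly and independently. Set
$$f_\theta(x)=\Phi(x-z)+\theta G(x-z),\qquad F(w)=\frac{2\gamma^2}Lf_\theta\Big(\frac{Lw}{2\gamma}\Big),\qquad\gamma^2=\frac{L\Delta}{8nJ}.$$
The gradient of $f_\theta$ is 2-Lipschitz, and $f_\theta(0)-\inf f_\theta\le4nJ$. Hence $F$ satisfies Assumptions 1 and 2. The scaling does not depend on $(z,\theta)$, so we work with $f_\theta$.

The adversary splits the clients into $H$ groups of size at most $\tau$ and corrupts them cyclically. In one life, a client makes at most $H$ queries and receives at most $Hd$ bits.

*The clients are unlikely to find $z$.* Fix the algorithm's coins. A life, together with a possible sequence of received strings, defines a deterministic query procedure that does not depend on the instance. There are at most $MT2^{Hd}$ such procedures.

By Lemma 9, the probability that any of them finds $z$ is at most $MTH\,2^{DE}$, where
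$$E=(H+1)+\frac{\log_2(H^2n)}H+\log_2(4H+2)+\frac{\log_2n}{4H}-\log_2n.$$
For $H\ge6$ we have $\log_2H\le H/2$ and $\log_2n=H+12+\log_2H\le3.5H$. Therefore
$$E\le(H+1)+4.5+(\log_2H+3)+1-(H+12+\log_2H)=-2.5.$$
Using $D\ge d/2$ and $H\le2^{d/4}$, the probability is at most $MT2^{-d}\le1/2$.

*The error.* Suppose no procedure finds $z$. Run the whole algorithm on $\Phi(\cdot-z)$. Every query $x$ of a non-Byzantine client is a query of one of the procedures, so $x-z$ is not small. By Lemma 7(2), both $f_{+1}$ and $f_{-1}$ give the same answer at $x$ as $\Phi(\cdot-z)$. By induction over rounds, the three runs coincide. In particular, the rescaled output $\hat x$ does not depend on $\theta$.

By Lemma 7(1) and (3), at least one value of $\theta$ has $\|\nabla f_\theta(\hat x)\|_1\ge c_0\delta^2J$. So, with probability at least $1/4$ over $(z,\theta)$,
$$\|\nabla F(\hat w)\|_1\ge\gamma c_0\delta^2J=c_0\delta^2\sqrt{\frac{JL\Delta}{8n}}\ge\frac{c_0}{2^{12}}\,H^{-7/2}\,2^{-H/2}\sqrt{dL\Delta},$$
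where we used $J\ge d/(2H^2)$. Averaging over the coins gives a fixed $(z,\theta)$ for which this holds with probability at least $1/4$. ∎
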